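# IMPLICIT FUNCTIONS OF BOUNDED VARIATION FOR MULTI-VALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Let a closed multi-valued mapping from $R^n$ to a superreflexive Banach space have the Aubin property. Suppose its graph is locally a finite union of bi-Lipschitz images of convex subsets of a superreflexive space. We prove that it has a local selection of bounded variation, differentiable almost everywhere with bounded derivative. In particular, every metrically regular Lipschitz map from a superreflexive space to $R^n$ has a local right inverse of this kind.

The pieces of the graph need only be Lipschitz $(n-1)$-connected if the values lie in a Hilbert space, or if $n=2$. For $n=2$ this last theorem, with uniform constants, characterizes superreflexive spaces. Examples show that jumps are unavoidable, and that in infinite-dimensional Hilbert space the Aubin property alone is not enough.

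---

Consider a system of equations and constraints with unknown $y$ in a real Banach space $Y$ and parameter $x$ in $X=R^n$. Denote its set of solutions by $a(x)$. Pshenichny's implicit function theorems [1] give conditions under which $a(x)$ stays nonempty when $x$ moves from $x_0$. For a nonconvex mapping they require a smooth tangent approximation of the graph, called a marquee, and a linear selector of its span.

For nonsmooth systems the accepted replacement is the Aubin property, defined in (1) below. In finite dimensions it is equivalent to the condition $a^*(0)=\{0\}$ of [1], written with the limiting normal cone. This is Mordukhovich's criterion; see [2].

The Aubin property allows each solution to be followed when $x$ changes. Our question is how regular a single function $y(x)\in a(x)$ can then be. Continuity cannot be expected (Example 2). Following solutions down a dyadic subdivision of $X$ gives a function whose mean change under a shift $h$ is $O(|h|\log(1/|h|))$, which says nothing about derivatives.

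We shall obtain mean change $O(|h|)$ and a bounded derivative almost everywhere, under an assumption on the graph (Theorems 2 and 4). It holds for finite systems of Lipschitz equations and inequalities on convex subsets of superreflexive spaces, provided the right-hand sides are among the parameters (Theorem 3). The derivative is a linear selector of the tangent cone to the graph, so such a selector is now part of the conclusion.

Lipschitz selections are known for $n=1$ and compact values [3], for convex compact values in finite dimensions, and under strong regularity [2]. Differentiability has been studied for convex values [4] and for $Q$-valued functions [5]. Roots of polynomials with smooth coefficients have selections of bounded variation [6]. Jones [7] and Azzam and Schul [8] proved quantitative inverse and implicit function theorems on large subsets of a cube. To my knowledge Theorem 3 is new already for right inverses of Lipschitz maps $R^m\to R^n$ with $m>n\ge2$.

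We use the following notation. The space $Z=X\times Y$ has the norm $(|x|^2+\|y\|^2)^{1/2}$, and $p(x,y)=x$. The graph of $a$ is $S=\operatorname{gf}a$, and $a$ is called closed if $S$ is closed. Balls $B(z,r)$ are closed. The cube with centre $x$ and side $r$ is $Q(x,r)$. The side of a cube $Q$ is $\ell(Q)$, and $|E|$ is Lebesgue measure. A space is superreflexive if it has an equivalent uniformly smooth norm. The letters $c,C$ denote positive constants that may change from line to line.

Fix $z_0=(x_0,y_0)\in S$ and $W=B(z_0,R)$. Call $a$ *$\kappa$-regular in $W$*, where $\kappa\ge1$, if for every $z\in S\cap W$ and every $x'$ with $|x'-pz|\le R$ there is $z'\in S$ with

$$pz'=x',\qquad \|z'-z\|\le\kappa|x'-pz|. \tag{1}$$

We call $z'$ a *lift* of $x'$ from $z$. The Aubin property at $z_0$ means that this holds for some $\kappa$ and $R$. It is equivalent to metric regularity of $a^{-1}$.

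## 1. IMPLICIT FUNCTIONS OF BOUNDED VARIATION

**DEFINITION** *The mapping $a$ has a BV implicit function in $W$ with constant $C$ if for every $r\le R/C$ there is a Borel function $y$ on $Q=Q(x_0,r)$ such that:*

1. *$y(x)\in a(x)$ and $\|y(x)-y_0\|\le C|x-x_0|$ for all $x\in Q$;*
2. *for all $h\in X$,*
$$\int_{Q\cap(Q-h)}\|y(x+h)-y(x)\|\,dx\le C|h|\,|Q|;$$
3. *$y$ is continuous outside the boundaries of countably many cubes, and at almost every point it is Fréchet differentiable with $\|y'(x)\|\le C$.*

When $\dim Y<\infty$, condition 2 is the usual criterion for bounded variation. At a point of differentiability the operator $P=y'(x)$ satisfies
$$\operatorname{dist}\big(y(x)+Ph,\ a(x+h)\big)=o(|h|).$$

We need three known facts.

- (Jones [7].) For each $\delta>0$ there are $N$ and $c>0$, depending only on $n$ and $\delta$, with the following property. Every 1-Lipschitz map $f:[0,1]^n\to R^n$ satisfies $|f(s)-f(t)|\ge c|s-t|$ on each of $N$ closed sets, and the image of the complement of their union has measure at most $\delta$.
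- A Lipschitz map from a subset of $R^n$ to a Banach space extends to $R^n$, with a loss in the constant that depends only on $n$ [9].
- A Lipschitz map from $R^n$ to a reflexive space is Fréchet differentiable almost everywhere [10].

**LEMMA 1** *Let $w:[0,r]^n\to S$ be $K$-Lipschitz, and let the image of $pw$ have measure at least $r^n/K$. Then there are a compact set $E\subset X$ with $|E|\ge cr^n$ and a $C$-Lipschitz map $u:X\to Z$ with the following property: for $x\in E$, the point $u(x)$ lies in the image of $w$ and $pu(x)=x$. The constants depend only on $n$ and $K$.*

**PROOF** Apply Jones' theorem to $t\mapsto pw(rt)/(Kr)$ with $\delta=K^{-n-1}/2$. It gives a closed set $G\subset[0,r]^n$ on which $pw$ has a $C$-Lipschitz inverse and for which $E=pw(G)$ has measure at least $cr^n$. Put $u=w\circ(pw|_G)^{-1}$ on $E$ and extend it to $X$. ∎

The lemma gives an implicit function on a small fraction of a cube, at a place we do not control. The next theorem shows that this is enough if it can be done at every point and scale.

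**THEOREM 1** *Let $Y$ be reflexive, and let $a$ be closed and $\kappa$-regular in $W$. Suppose that for every $z\in S\cap B(z_0,R/2)$ and every $r\le R/K$ there is a $K$-Lipschitz map*
$$w:[0,r]^n\to S\cap B(z,r)\qquad\text{with}\qquad |pw([0,r]^n)|\ge r^n/K. \tag{2}$$
*Then $a$ has a BV implicit function in $W$, with constant depending only on $n,\kappa,K$.*

**PROOF** We construct a tree of half-open cubes $Q$. Each carries a nonempty compact set $E_Q\subset\operatorname{int}Q$ and a $C$-Lipschitz map $u_Q:X\to Z$ such that $u_Q(x)\in S$ and $pu_Q(x)=x$ on $E_Q$. The root is $Q_0=Q(x_0,r)$, with $E_{Q_0}=\{x_0\}$ and $u_{Q_0}\equiv z_0$.

The children of $Q$ are its maximal dyadic subcubes $Q'$ with $\operatorname{dist}(Q',E_Q)\ge\operatorname{diam}Q'$. They partition $Q\setminus E_Q$, and $\ell(Q')\le\ell(Q)/2$.

By maximality, some $e\in E_Q$ lies within $4\operatorname{diam}Q'$ of the centre of $Q'$. Let $z'$ be a lift of this centre from $u_Q(e)$. Apply (2) and Lemma 1 at $z'$ with radius $\ell(Q')/4$. This gives $E_{Q'}\subset\operatorname{int}Q'$ and $u_{Q'}$, with
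$$|E_{Q'}|\ge\theta|Q'|,$$
where $\theta>0$ depends only on $n$ and $K$.

The difference $\varphi_{Q'}=u_{Q'}-u_Q$ is $C$-Lipschitz. On $E_{Q'}$ both maps are within $C\ell(Q')$ of $z'$, so
$$\|\varphi_{Q'}\|\le C\ell(Q')\quad\text{on }Q'. \tag{3}$$
Sides are at least halved in each generation. Hence (3) keeps all points used within $Cr$ of $z_0$, and the construction is legitimate for $r\le cR$.

For $x\in Q_0$ define
$$s(x)=z_0+\sum_{Q\ne Q_0}\varphi_Q(x)\mathbf 1_Q(x). \tag{4}$$
Only finitely many cubes have side at least $\varepsilon$, and the others contribute at most $C\varepsilon$ at any point. So the series converges uniformly, and $s$ is continuous outside the boundaries of the cubes.

If $x$ lies in finitely many cubes and $Q$ is the last one, then $x\in E_Q$ and $s(x)=u_Q(x)$. Otherwise $s(x)$ is the limit of $u_Q(x)$ along a chain of shrinking cubes, and each $u_Q(x)$ is within $C\ell(Q)$ of $u_Q(E_Q)\subset S$. In both cases $s(x)=(x,y(x))\in S$.

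By (3) and the choice of the children,
$$\|s(x)-u_Q(x)\|\le C\operatorname{dist}(x,E_Q),\qquad x\in Q. \tag{5}$$
For $Q=Q_0$ this is condition 1.

The cubes of generation $j\ge1$ have total measure at most $(1-\theta)^{j-1}|Q_0|$. Therefore $\sum_Q|Q|\le C|Q_0|$. By (3) and the Lipschitz bound,
$$\int_X\|(\varphi_Q\mathbf 1_Q)(x+h)-(\varphi_Q\mathbf 1_Q)(x)\|\,dx\le C|h||Q|+C\ell(Q)\,|Q\,\triangle\,(Q-h)|\le C|h||Q|.$$
Summing over $Q$ gives condition 2.

Finally, almost every $x$ lies in finitely many cubes. So almost every $x$ is a density point of some $E_Q$ and a point of differentiability of $u_Q$. At such a point $\operatorname{dist}(x+h,E_Q)=o(|h|)$, and (5) shows that $s$ is differentiable with $s'(x)=u_Q'(x)$. This gives condition 3. ∎

**REMARK** If $\dim Y<\infty$, the series (4) converges in the BV norm, and none of its terms has a Cantor part. Hence $y$ belongs to the class $SBV$ of [11]: its distributional derivative is a bounded function plus a finite jump part.

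To check (2) we shall use the following consequence of Brouwer's theorem. If $g$ is continuous on a closed cube of side $\sigma$ and $|g(\tau)-\tau|\le\sigma/4$, then the image of $g$ contains the concentric cube of side $\sigma/2$. Indeed, for $x$ in the smaller cube the map $\tau\mapsto x+\tau-g(\tau)$ has a fixed point.

## 2. IMPLICIT FUNCTION THEOREMS FOR LIPSCHITZ SYSTEMS

We begin with two lemmas. The first reduces a finite union to one of its members.

**LEMMA 2** *Let $S\cap W\subset S_1\cup\dots\cup S_k\subset S$. Let $z\in S$, $B(z,r)\subset W$ and $0<\varepsilon<1/2$. Then there are an index $i$ and a ball $B(z_1,r_1)\subset B(z,r)$, with $z_1\in S$ and $r_1\ge\varepsilon^kr$, such that every point of $S\cap B(z_1,r_1/2)$ is within $\varepsilon r_1$ of a point of $S_i$.*

**PROOF** Take any $S_i$ that meets $B(z,r)$. If the assertion fails for this ball and this index, there is $z'\in S\cap B(z,r/2)$ such that $B(z',\varepsilon r)$ misses $S_i$. Repeat the argument in this ball. The number of sets meeting the ball decreases at each step and never becomes zero. ∎

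For $M$ equal to the whole space, the second lemma is due to Bates, Johnson, Lindenstrauss, Preiss and Schechtman [12]. Their midpoint argument also works on convex sets without interior, and we give it in that form.

**LEMMA 3** *Let $M$ be a convex subset of a uniformly smooth space $U$, let $m_0\in M$, and let $f:M\cap B(m_0,r)\to R^n$ be $L$-Lipschitz. For each $\eta>0$ there is a ball $B(m_1,t)\subset B(m_0,r)$, with $m_1\in M$ and $t\ge\rho r$, such that on $M\cap B(m_1,t)$ the map $f$ differs from an affine map by at most $\eta t$. Here $\rho>0$ depends only on $U,n,L,\eta$.*

**PROOF** It is enough to treat $n=1$. The general case follows by treating the coordinates in turn, each with a precision small enough to survive the later reductions of the radius. Normalize $r=L=1$ and let $0<\varepsilon<1$.

By uniform smoothness there is $\tau\le1/2$ such that
$$\|e+v\|\le1+\langle v,e^*\rangle+\varepsilon\|v\|$$
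whenever $\|e\|=1$ and $\|v\|\le\tau$. Here $e^*$ is the norming functional of $e$.

Put $\delta_j=(\varepsilon/8)^{j+1}$ and $R_j=1/2+\delta_0+\dots+\delta_{j-1}<1$. Let $\lambda_j$ be the supremum of $|f(b')-f(b)|/\|b'-b\|$ over pairs in $M\cap B(m_0,R_j)$ at distance at least $\delta_j$, and let it be zero if there are no such pairs. These numbers are nondecreasing and lie in $[0,1]$. Hence for some $j\le1/(\varepsilon\tau)$,
$$\lambda:=\lambda_{j+1}\le\lambda_j+\varepsilon\tau .$$

If $\lambda_j\le\varepsilon\tau$, then $|f-f(m_0)|\le\varepsilon\delta_j$ on $M\cap B(m_0,\delta_j)$, and this ball serves.

Otherwise choose an admissible pair with slope at least $\lambda_j-\varepsilon\tau$. After subdividing its segment, we may write it as $m_1\pm de$, where $\|e\|=1$, $\delta_j/2\le d\le\delta_j$, and
$$f(m_1+de)-f(m_1-de)\ge2d(\lambda-2\varepsilon\tau).$$
Let $m=m_1+v\in M$ with $\|v\|\le\tau d$. Then $m\in B(m_0,R_{j+1})$, and its distance from both endpoints is at least $\delta_{j+1}$. Therefore
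$$f(m)\le f(m_1-de)+\lambda d+\lambda\langle v,e^*\rangle+\varepsilon\tau d,$$
$$f(m)\ge f(m_1+de)-\lambda d+\lambda\langle v,e^*\rangle-\varepsilon\tau d.$$
The right-hand sides differ by at most $6\varepsilon\tau d$. Take $t=\tau d$ and $\varepsilon\le\eta/6$. ∎

**THEOREM 2** *Let $Y$ be reflexive and $U$ superreflexive. Suppose that:*

1. *$a$ is closed and $\kappa$-regular in $W$;*
2. *$S\cap W\subset\Psi_1(M_1)\cup\dots\cup\Psi_k(M_k)\subset S$, where the sets $M_i\subset U$ are convex and the maps $\Psi_i$ are $L$-bi-Lipschitz.*

*Then $a$ has a BV implicit function in $W$, with constant depending only on $n,\kappa,k,L,U$.*

Condition 2 is a Lipschitz counterpart of the marquee of [1]. No derivative of $\Psi_i$ is required, and $M_i$ may have empty relative interior.

**PROOF** We may assume that $U$ is uniformly smooth and $L\ge1$. Put $\eta=1/(24L\kappa\sqrt n)$, take $\rho$ from Lemma 3, and put $\varepsilon=\eta\rho/(8L)$.

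Let $z\in S\cap B(z_0,R/2)$ and $r\le R/2$. Lemma 2 gives a ball $B(z_1,r_1)$ and a piece $\Psi(M)$. Choose $m_0\in M$ with $\|\Psi(m_0)-z_1\|\le\varepsilon r_1$. Apply Lemma 3 to $f=p\Psi$ in the ball $B(m_0,r_1/(8L))$. The resulting ball $B(m_1,t)$ satisfies $\varepsilon r_1\le\eta t$.

Put $\sigma=t/(2L\kappa\sqrt n)$. For each vertex $\alpha$ of $[0,\sigma]^n$, lift $f(m_1)+\alpha$ from $\Psi(m_1)$. The lift lies in $B(z_1,r_1/2)$, so it is within $\eta t$ of a point $\Psi(m_\alpha)$. Thus
$$|f(m_\alpha)-f(m_1)-\alpha|\le\eta t,\qquad \|m_\alpha-m_1\|\le L(\kappa\sqrt n\,\sigma+\eta t)\le t .$$

Let $m(\tau)$, $\tau\in[0,\sigma]^n$, be the multilinear interpolation of the points $m_\alpha$. It is $C$-Lipschitz, and by convexity its values lie in $M\cap B(m_1,t)$. On this set $f$ is within $\eta t$ of an affine map. Hence
$$|f(m(\tau))-f(m_1)-\tau|\le3\eta t=\sigma/4 .$$
So $w=\Psi\circ m$ takes values in $S\cap B(z,r)$, and the image of $pw$ contains a cube of side $\sigma/2$. Since $cr\le\sigma\le r$, a change of scale gives (2), and Theorem 1 applies. ∎

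We now apply this to systems like the one in Theorem 8 of [1].

**THEOREM 3** *Let $Y$ be superreflexive. Let $M\subset Y$ and $D\subset R^m$ be finite unions of closed convex sets, and let $F:R^l\times Y\to R^m$ be Lipschitz near $(q_0,y_0)$. For $x=(q,v)\in R^l\times R^m$ put*
$$a(x)=\{y\in M:\ F(q,y)\in v+D\}.$$
*If $y_0\in a(q_0,v_0)$ and $a$ has the Aubin property at $((q_0,v_0),y_0)$, then $a$ has a BV implicit function in a neighbourhood of this point.*

**PROOF** Restrict $(q,y)$ to a closed ball about $(q_0,y_0)$ on which $F$ is Lipschitz. The restricted mapping is closed and keeps the Aubin property. Its graph is the image of a finite union of convex sets under
$$(q,y,d)\mapsto(q,\ F(q,y)-d,\ y).$$
This map is bi-Lipschitz, because $d=F(q,y)-v$. Apply Theorem 2. ∎

**EXAMPLE 1** Let $Y$ be superreflexive, and let $f:Y\to R^n$ be Lipschitz and metrically regular near $y_0$. By Theorem 3, $f$ has a local right inverse with properties 1–3. For $Y=R^m$ it is enough that every matrix in Clarke's generalized Jacobian at $y_0$ have rank $n$, since this implies Mordukhovich's criterion.

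The same conclusion holds for the generalized equation $v\in F(q,y)+T(y)$ in $R^m$, where $F$ is Lipschitz and $T$ is maximal monotone, whenever its solution mapping in $(q,v)$ has the Aubin property. Indeed, with $J=(I+T)^{-1}$, the graph is the bi-Lipschitz image of a Euclidean space under
$$(q,\xi)\mapsto(q,\ F(q,J\xi)+\xi-J\xi,\ J\xi).$$
This covers variational inequalities over closed convex sets.

**EXAMPLE 2** Let $X=Y=\mathbb C$ and $f(y)=y^2/|y|$, with $f(0)=0$. The map $f$ is Lipschitz. Its inverse has the two values $\pm|x|e^{i(\arg x)/2}$, which move no faster than $x$. No selection is continuous on any circle about the origin.

A function of class $W^{1,1}$ agrees almost everywhere with a continuous function on almost every such circle. So no selection belongs to $W^{1,1}$ near the origin. Thus jumps cannot be avoided in Theorems 2 and 3. Nor can the $L^1$ estimate in condition 2 be replaced by the corresponding $L^s$ estimate with $s>1$, since that would imply membership in $W^{1,s}$.

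## 3. LOCALLY LIPSCHITZ CONNECTED GRAPHS

**DEFINITION** *A set $N\subset Z$ is $(n,L)$-connected in $W$ if, for $j=1,\dots,n$ and $\lambda\le R$, every $\lambda$-Lipschitz map from the boundary of $[0,1]^j$ to $N\cap W$ extends to an $L\lambda$-Lipschitz map from $[0,1]^j$ to $N$.*

This is a local form of Lipschitz $(n-1)$-connectedness. It holds, for small $R$, for any Lipschitz retract of a neighbourhood: extend in $Z$ and then retract.

For such graphs the midpoint argument is not available. In Hilbert space we replace it by splitting off a line along which the regularity constant is attained. A related splitting of tangent sets, for Euclidean sets with a doubling measure and thick families of curves, is proved in [13].

Call $S$ *$\lambda$-flat* if for every $\varepsilon>0$ there are a closed cube $Q$ and an affine map $A:X\to Y$, with linear part of norm less than $\lambda+\varepsilon$, such that
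$$\operatorname{dist}((x,Ax),S)<\varepsilon\ell(Q),\qquad x\in Q.$$
This property is invariant under translations, dilations and rotations of $X$.

Fix a free ultrafilter on the positive integers. Let $S_i\subset X\times Y_i$, where the $Y_i$ are Hilbert spaces. The *limit* of the $S_i$ is the set of classes of bounded sequences $z_i\in S_i$. It lies in the product of $X$ and the ultraproduct of the $Y_i$, which is again a Hilbert space.

Suppose $Q$ and $A$ serve for the limit, and represent $A$ by affine maps $A_i$. By compactness of $Q$, the pair $Q,A_i$ serves for $S_i$ for all $i$ in a set of the ultrafilter. In particular, a set is $\lambda$-flat whenever a limit of its translated and dilated copies is $\lambda$-flat.

**LEMMA 4** *Let $Y$ be a Hilbert space. Suppose that $S=\operatorname{gf}a$ is nonempty and*
$$\operatorname{dist}(y,a(x'))\le\lambda|x'-x|\qquad\text{for all }(x,y)\in S,\ x'\in X. \tag{6}$$
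*Then $S$ is $\lambda$-flat.*

**PROOF** We use induction on $n$, the case $n=0$ being trivial. We may take $\lambda$ to be the least constant in (6). If it is zero, a constant map $A$ serves. Otherwise rescale $Y$ so that $\lambda=1$. Property (6) passes to limits, and in a limit there is always a point $y'\in a(x')$ with $\|y'-y\|\le|x'-x|$.

Choose pairs for which the ratio of the two sides of (6) tends to 1. Translate and dilate so that $(x,y)=0$ and $|x'|=1$. The limit $S^1$ contains $0$. For some unit vector $e$, all points of $S^1$ over $e$ have $\|y\|\ge1$. By (6),
$$\|y\|\ge1-|x-e|\quad\text{on }S^1 .$$
Hence $S^1$ contains a point $(e/2,\nu/2)$ with $\|\nu\|=1$.

Let $S^2$ be the limit of the sets $i\,(S^1-(e/2,\nu/2))$. It contains $0$. Differentiating the last inequality at $(e/2,\nu/2)$ gives $\langle y,\nu\rangle\ge\langle x,e\rangle$ on $S^2$. So the points of $S^2$ can be written as
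$$x=te+\xi,\qquad y=(t+d)\nu+\zeta,\qquad \xi\perp e,\quad \zeta\perp\nu,\quad d\ge0 .$$

Given a point $(t,\xi,d,\zeta)$, a number $T>0$ and a vector $b\perp e$, there is a point $(t+T,\xi+b,d',\zeta')$ of $S^2$ with
$$(T+d'-d)^2+\|\zeta'-\zeta\|^2\le T^2+|b|^2 .$$
Since $d'\ge0$, it follows that
$$d'\le d+\frac{|b|^2}{2T},\qquad \|\zeta'-\zeta\|^2\le|b|^2+2Td. \tag{7}$$

Call a sequence $(t_i,\xi_i,d_i,\zeta_i)$ in $S^2$ *admissible* if $(\xi_i,\zeta_i)$ is bounded, $T_i:=i-t_i\to\infty$, and $T_id_i\to0$. The zero sequence is admissible. Let $V$ be the set of classes of the sequences $(\xi_i,\zeta_i)$ obtained in this way.

Apply (7) to an admissible sequence, for large $i$, with a fixed $b$ and $T=T_i-\sqrt{T_i}$. The new sequence has $T_i'=\sqrt{T_i}$ and $T_i'd_i'\to0$, so it is admissible. It also satisfies $\|\zeta_i'-\zeta_i\|^2\le|b|^2+o(1)$. Thus $V$ satisfies (6) with $\lambda=1$ over the space $e^\perp$, with values in $\nu^\perp$. By induction $V$ is 1-flat.

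Next apply (7) with $b=0$ and $T=T_i+t$, where $t$ is any fixed real number. Now $d_i'\to0$ and $\|\zeta_i'-\zeta_i\|\to0$. Therefore the limit $S^3$ of the sets $S^2-i(e,\nu)$ contains $V+t(e,\nu)$ for every real $t$.

If an affine map $A'$ serves for $V$, then $te+\xi\mapsto t\nu+A'\xi$ serves for $S^3$ on a product cube. Hence $S^3$ is 1-flat, and so are $S^2$, $S^1$ and $S$. ∎

**LEMMA 5** *For given $n,\kappa,\eta$ there is $\rho>0$ with the following property. Let $Y$ be a Hilbert space, $z\in S$, and let $a$ be $\kappa$-regular in $B(z,r)$. Then there are a closed cube $Q$ of side $t\ge\rho r$ and a $2\kappa$-Lipschitz affine map $A$ such that, for $x\in Q$,*
$$(x,Ax)\in B(z,r/2),\qquad \operatorname{dist}((x,Ax),S)<\eta t .$$

**PROOF** Otherwise take a counterexample $S_i$ for each $\rho=1/i$, normalized so that $z=0$ and $r=\sqrt i$. The limit satisfies (6) with $\lambda=\kappa$, so it is $\kappa$-flat. We obtain one fixed cube and a bounded sequence of affine maps that serve for infinitely many $S_i$. For large $i$ this contradicts the choice of $S_i$. ∎

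For two parameters we can use Bourgain's theorem [14] instead. If $Z$ is superreflexive, then for each $\gamma>0$ there is $N$ with the following property: every 1-Lipschitz map of the vertices of the binary tree of depth $N$ into $Z$ sends some two vertices, at tree distance $D\ge1$, to points at distance at most $\gamma D$.

Our use of this theorem was suggested by the result of Wenger and Young [15] that Lipschitz maps from quasiconvex, Lipschitz simply connected spaces to purely 2-unrectifiable spaces factor through trees. The radial projection below is the one from the Federer–Fleming deformation theorem.

**THEOREM 4** *Suppose that:*

1. *$a$ is closed and $\kappa$-regular in $W$;*
2. *$S\cap W\subset S_1\cup\dots\cup S_k\subset S$, where each $S_i$ is $(n,L)$-connected in $W$;*
3. *either $Y$ is a Hilbert space, or $n=2$ and $Y$ is superreflexive.*

*Then $a$ has a BV implicit function in $W$. The constant depends only on $n,\kappa,k,L$ and, in the second case, on $Y$.*

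**PROOF** We verify (2) for $z\in S\cap B(z_0,R/2)$ and $r\le R/2$. Let $\eta$ be the reciprocal of a large integer. Lemma 2, with $\varepsilon$ chosen last, gives a ball $B(z_1,r_1)$ and a piece $S_i$.

*Hilbert case.* Apply Lemma 5 in $B(z_1,r_1/2)$, obtaining $Q$, $t$ and $A$. Take $\varepsilon=\eta\rho/2$, so that $\varepsilon r_1\le\eta t$. Divide $Q$ into cubes of side $\eta t$. At each node $x$ choose $w(x)\in S_i$ within $2\eta t$ of $(x,Ax)$. The values at neighbouring nodes differ by at most $C\eta t$.

Using condition 2, extend $w$ over the edges, then over the two-dimensional faces, and so on. We obtain a $C$-Lipschitz map $w:Q\to S_i$ with
$$\|w(x)-(x,Ax)\|\le C\eta t,$$
where $C$ depends only on $n,\kappa,L$. For small $\eta$ the image lies in $B(z_1,r_1)$, and $|pw(x)-x|\le t/4$. By the consequence of Brouwer's theorem noted in Section 1, this gives (2).

*Case $n=2$.* Fix a small $\gamma>0$ and take $N$ from Bourgain's theorem. Let $\Gamma$ be the square grid of mesh $\delta=c_0r_1$ with a node at $pz_1$. The number $c_0$ is so small, depending on $N,\kappa,L$, that everything below stays in $B(z_1,r_1/2)$. Take $\varepsilon=\eta c_0$. In the rest of the proof $C$ depends only on $\kappa$ and $L$.

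The grid paths from $pz_1$ with at most $N$ steps, each to the right or upwards, form a binary tree. Starting from $z_1$, lift the edges of this tree successively, in steps of length $\eta\delta$. Adjacent vertices receive lifts at distance at most $\kappa\delta$. So some two vertices, at tree distance $D$ with $1\le D\le2N$, have lifts at distance at most $\gamma\kappa D\delta$. The tree path between them projects to a path $\beta$ in $\Gamma$ of length $D\delta$ that never reverses its last step.

Replace the lifts along $\beta$ by points of $S_i$ within $\eta\delta$ of them. Join consecutive points by paths in $S_i$ of length at most $C\eta\delta$. Close the resulting curve by a path in $S_i$ of length at most $C(\gamma D+\eta)\delta$. By condition 2 this loop bounds a $CD\delta$-Lipschitz map $w:[0,1]^2\to S_i$. We claim that the image of $pw$ has area at least $\delta^2/8$. This gives (2) after a change of scale.

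Suppose not. In each cell of $\Gamma$, the concentric square of side $\delta/2$ then contains a set of area at least $\delta^2/8$ that is missed by $pw$. Choose a point $b$ of this set and project the cell radially from $b$ onto its boundary. The local Lipschitz constant of this projection at $x$ is at most $C\delta/|x-b|$, and its average over the admissible points $b$ is at most $C$. So $b$ can be chosen in each cell in such a way that the projection increases the length of the closing path in the plane by at most a factor $C$.

The rest of the plane loop follows $\beta$ within $C\eta\delta$, and it still does so after projection. Hence the projected loop is homotopic in $\Gamma$ to $\beta$ followed by a path of length at most $C(\gamma D+\eta)\delta$. The projected disc shows that this loop is contractible in $\Gamma$. But $\beta$ lifts to a geodesic in the universal covering tree of $\Gamma$. Therefore
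$$D\le C(\gamma D+\eta),$$
which is impossible for small $\gamma$ and $\eta$. ∎

**EXAMPLE 3** Condition 2 cannot be dropped when $Y$ is an infinite-dimensional Hilbert space. We use double covers with square-summable amplitudes, as in Schioppa's construction [16].

For $x\in R^2$ let $P(x)=\sin x_1+i\sin x_2$, and let $G(x)=f^{-1}(P(x))$, with $f$ from Example 2. In the complex space $\ell_2$ put
$$a(x)=\{(2^{-j}j^{-1}w_j)_{j\ge1}:\ w_j\in G(2^jx)\}.$$
Since $G$ is 1-Lipschitz and $\sum j^{-2}<\infty$, this closed mapping is regular in every ball, with one constant.

Around each zero $x^0$ of $P$ consider the annulus $\pi/4\le\|x-x^0\|_\infty\le\pi/2$. There the two values of $G$ differ by at least $\sqrt2$, and they are interchanged after one turn. For small $h$, every translate of the lattice $h\mathbb Z^2$ has at least $c/h$ disjoint loops around this annulus. On each loop, any selection of $G$ changes by at least 1 across some edge.

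Average over the translates and rescale. For any Borel selection $y$ of $a$ on a cube $Q$, and for $j\ge j_0(Q)$ with $2^jh\le c$, we obtain
$$\sum_{i=1}^2\big|\{x\in Q\cap(Q-he_i):\ \|y(x+he_i)-y(x)\|\ge2^{-j}/j\}\big|\ge c\,2^jh|Q| .$$
Integrating over the levels, the sum of the two integrals in condition 2 is at least $ch|Q|\sum1/j$, where $j$ runs over this range. The last sum is unbounded as $h\to0$, so condition 2 fails.

Finally we show that the assumption on $Y$ in the case $n=2$ is exact. We use Ostrovskii's theorem [17]: a word hyperbolic group, with its word metric, has a bi-Lipschitz embedding into every Banach space that is not superreflexive.

**THEOREM 5** *Let $Y$ be a Banach space that is not superreflexive. Then there are $\kappa$, $L$ and a closed mapping $a$ from $R^2$ to $Y$ such that:*

1. *in every ball centred on the graph, $a$ is $\kappa$-regular and its graph is $(2,L)$-connected;*
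2. *for every $C_0$ and all sufficiently large $r$, no Borel selection on $Q(0,r)$ satisfies condition 2 of the definition in Section 1 with constant $C_0$.*

*Thus Theorem 4 for $n=2$, with a constant depending only on $\kappa,k,L,Y$, holds if and only if $Y$ is superreflexive.*

**PROOF** Let $\Sigma_0$ be a double cover of the torus $R^2/\mathbb Z^2$ branched at two points, with the lifted length metric. It has genus two, so its universal cover $\Sigma$ is bi-Lipschitz equivalent to the hyperbolic plane. The map to the torus lifts to a 1-Lipschitz map $f:\Sigma\to R^2$. Every segment in $R^2$ lifts, from any point over its origin, to a path of the same length.

Write $Y=Y_0\oplus R^3$; the space $Y_0$ is not superreflexive. Embed an orbit of $\pi_1(\Sigma_0)$ in $Y_0$ by Ostrovskii's theorem, and extend by a Lipschitz partition of unity. This gives a Lipschitz map $\iota_0:\Sigma\to Y_0$ that is bi-Lipschitz on pairs at distance at least some $d_0$.

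Surface groups are residually finite. So $\Sigma_0$ has a finite cover $\Sigma_1$ such that $\Sigma\to\Sigma_1$ preserves all distances up to $d_0$. Compose this map with a bi-Lipschitz embedding of $\Sigma_1$ in $R^3$, and call the result $\iota_1$. Then $\iota=(\iota_0,\iota_1)$ is bi-Lipschitz. Define
$$\operatorname{gf}a=\{(f(\sigma),\iota(\sigma)):\ \sigma\in\Sigma\}.$$
Assertion 1 follows by lifting segments and by geodesic coning in the hyperbolic plane.

Suppose that $y(x)=\iota(\sigma(x))$ satisfies condition 2 on $Q(0,r)$ with constant $C_0$. Put $d_i(x)=\operatorname{dist}(\sigma(x+e_i),\sigma(x))$, wherever both points lie in the cube. Then
$$\sum_{i=1}^2\int d_i\le CC_0r^2 . \tag{8}$$

For an integer $m$ with $4\le m\le r/4$ and for $x\in Q(0,r/4)$, divide the boundary of $x+[0,m]^2$ into unit edges. Join the values of $\sigma$ at consecutive nodes by geodesics. Let $\Lambda(x)$ be the length of the resulting loop. By (8), the mean of $\Lambda$ is at most $CC_0m$.

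If all these geodesics are shorter than $m/4$, the image of the loop under $f$ winds once around the concentric square of side $m/2$. By the linear isoperimetric inequality in the hyperbolic plane, the loop bounds a Lipschitz disc of area at most $C\Lambda(x)$. The image of this disc covers that square, so $\Lambda(x)\ge cm^2$.

For $m\ge m_0(C_0)$, Chebyshev's inequality excludes this for a set of points $x$ filling at least half of $Q(0,r/4)$. For those $x$, one of the $4m$ geodesics has length at least $m/4$. Hence
$$\sum_{i=1}^2|\{d_i\ge m/4\}|\ge cr^2/m,\qquad m_0\le m\le r/4 .$$
Summing over $m$ gives
$$\sum_{i=1}^2\int d_i\ge cr^2\log\frac r{4m_0},$$
which contradicts (8) for large $r$. ∎

**REMARK** I do not know whether Theorem 4 holds for $n\ge3$ in every superreflexive space. Theorem 2 settles this when the pieces are bi-Lipschitz images of convex subsets of a superreflexive space. In the Hilbert case the constant of Theorem 4 does not depend on the dimension of $Y$, but the proof does not give it explicitly.
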